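\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\wf}{\widehat f}
\newcommand{\wb}{\widehat\beta}

\title{Robust penalized splines with Lipschitz difference penalties:\\ an oracle inequality for square-integrable regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M-type P-splines converge as fast as least-squares P-splines when the regression function is smooth. Least squares has a stronger property: its squared $\mathcal L_2$-error is bounded by a penalized approximation error plus a variance term, whatever the regression function. It is shown that a Lipschitz loss cannot have this property with the usual quadratic difference penalty, and that the property is recovered once the differences are also measured by a Lipschitz function, such as Huber's function or the absolute value. The resulting oracle inequality holds for every square-integrable regression function, bounded or not. It has exponential tails and no logarithmic factors, and the errors need no moments. It requires a convex Lipschitz loss with locally quadratic conditional expectation, a design density on $[0,1]^d$ bounded away from zero and infinity, a penalty of order $q>d/2$, and $o(n/\log n)$ basis functions. Quantile regression is included. With a rich spline basis of order above $q$ and Lepski's rule with a large enough threshold, a single estimator attains the minimax rate on Sobolev-type balls of every smoothness in $(0,q]$ and, if $q\ge d$, on balls of bounded $q$th order variation.
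\end{abstract}

\section{Introduction}
\label{sec:1}

Suppose that independent and identically distributed pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $[0,1]^d\times\mathbb R$ follow the model
\begin{equation}
\label{eq:model}
Y_i=f_0(X_i)+\epsilon_i,\qquad(i=1,\dots,n),
\end{equation}
where the errors $\epsilon_i$ may be heavy-tailed and may depend on the covariates. We wish to estimate $f_0$ in the $\mathcal L_2$-norm $\|\cdot\|_2$, assuming only that $\|f_0\|_2$ is finite.

The P-spline of \citet{EM} is the spline $f_\beta$ that minimizes the mean squared residual plus $h^{2q}J_2(\beta)$. Here $J_2$ is a normalized sum of squared $q$th differences of the B-spline coefficients, and $h$ acts as a bandwidth. Its theory is due to \citet{CKO} and \citet{Xiao}, among others. For centred errors with bounded variance, a regular design and $q>d/2$, the standard bound on its squared error is of the order
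\begin{equation}
\label{eq:LS}
\inf_\beta\big\{\|f_0-f_\beta\|_2^2+h^{2q}J_2(\beta)\big\}+\frac1{nh^d}.
\end{equation}
This bound holds uniformly over all $f_0$. The familiar rates follow from it, for rough functions as well as smooth ones, and for strong signals as well as weak ones.

\citet{KVA} replaced the squared loss by a general loss and obtained the least-squares rates, with no moment conditions when the score function is bounded. Their theorems concern $d=1$, a fixed $f_0$ with at least $q$ continuous derivatives, and $o(n^{1/2})$ knots. Their conditions make the estimator uniformly consistent, so that the expected loss is needed only where it is nearly quadratic. The theory of \citet{HS}, which includes quantile regression and tensor products, also passes through uniform consistency. Quadratic penalties in several dimensions are studied further by \citet{K22,K26}. Among other approaches, \citet{BCZ} apply wavelet shrinkage to local medians of sufficiently regular functions, and \citet{CLL} treat general Lipschitz losses under a local Bernstein condition, which they verify through norm equivalences on the function class.

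Without conditions of this kind, the expected loss controls only a Huber-type distance $\int\min\{(\wf-f_0)^2,|\wf-f_0|\}$, which can be much smaller than the squared error. \citet{MPC} state their bounds for quantile trend filtering in this distance for exactly this reason. Their work is the closest to ours. Their estimator penalizes absolute differences, as does the quantile P-spline of \citet{BEA}, and both descend from the quantile smoothing spline of \citet{KNP}.

This paper asks whether a robust P-spline can satisfy \eqref{eq:LS} itself, in squared error and for every $f_0$. The answer depends on the growth of the penalty. With a Lipschitz loss, \eqref{eq:LS} fails for every penalty that grows faster than linearly, for an elementary reason. Our main result is the converse. Under assumptions A.1--A.4 below, a convex Lipschitz loss with a convex penalty of linear growth does satisfy \eqref{eq:LS}, with exponential tails and no moments. The result covers random designs and several covariates, the two extensions that \citet{KVA} name first, and it allows $o(n/\log n)$ basis functions. For $q\ge d$ it also gives the minimax rate on classes of bounded variation, where \eqref{eq:LS} does not.

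The estimators are not new in themselves. Apart from the work just cited, robust penalties appear in image restoration \citep{Kunsch} and, together with robust losses, in state-space smoothing \citep{FGA}. What appears to be new is the oracle inequality. Its proof combines a global bound in the Huber-type distance with a local stability estimate, which shows that the estimator can make a large error only near a large approximation error. The estimate was suggested by the observation of \citet{CE} that total variation denoising with absolute loss selects features by their width rather than their height. We prove it with exponential weights, a device from elliptic equations \citep{Agmon}.

Section~\ref{sec:2} defines the estimators and shows that linear growth of the penalty is necessary. Section~\ref{sec:3} presents the oracle inequality, a data-driven version and the resulting rates. Section~\ref{sec:4} discusses limitations. The proofs are in the appendix.

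\section{The family of P-splines with general loss and penalty}
\label{sec:2}

\subsection{Tensor product B-splines}

Fix an order $p\ge1$. On the knots $K^{-1}\mathbb Z$, exactly $K+p-1$ B-splines of order $p$ are not identically zero on $(0,1)$. Let $B_k$, $k\in\Lambda=\{1,\dots,K+p-1\}^d$, be their tensor products, and write $f_\beta=\sum_k\beta_kB_k$. The $B_k$ are nonnegative and sum to one on the unit cube.

The knots divide the cube into cells $I_k$, $k\in\{1,\dots,K\}^d$. On $I_k$ only the B-splines with indices in $k+\{0,\dots,p-1\}^d$ are active, and they are linearly independent there \citep{Sch}. For an array $b\in\mathbb R^\Lambda$, let $\bar b_k$ be the largest modulus of a coefficient active on $I_k$. Equivalence of norms on a space of polynomials gives
\begin{equation}
\label{eq:stab}
\sup_{I_k}|f_b|\le\bar b_k\lesssim K^d\int_{I_k}|f_b|,\qquad \|f_b\|_2^2\asymp K^{-d}\sum_kb_k^2 .
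\end{equation}
Throughout, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$, $p$, $q$ and the constants in A.1--A.4. They may change from line to line.

\subsection{The estimators}

Fix a penalty order $q\ge1$ and let $\Delta_j$ be the forward difference in coordinate $j$. We set $(\Delta_j^q\beta)_k=0$ if this difference involves an index outside $\Lambda$. Define
\[
J_r(\beta)=K^{-d}\sum_{j=1}^d\sum_k\big|K^q(\Delta_j^q\beta)_k\big|^r,\qquad(r=1,2).
\]
Given a loss $\rho$, a penalty function $\Phi$, a bandwidth $h>0$ and a threshold $\delta>0$, the estimator is $\wf=f_{\wb}$, where $\wb$ is any minimizer of
\begin{equation}
\label{eq:obj}
F_n(\beta)=\frac1n\sum_{i=1}^n\rho\big(Y_i-f_\beta(X_i)\big)+\Pen(\beta),\qquad
\Pen(\beta)=\frac{\delta^2}{K^d}\sum_{j=1}^d\sum_k\Phi\Big(\frac{(hK)^q(\Delta_j^q\beta)_k}{\delta}\Big).
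\end{equation}
We write $\lambda=\delta h^q$.

The choice $\Phi(t)=t^2$ gives $\Pen=h^{2q}J_2$, the penalty of \citet{EM} and \citet{KVA}. The choice $\Phi(t)=|t|$ gives $\Pen=\lambda J_1$. With the check loss, \eqref{eq:obj} is then a linear program and the estimator is scale equivariant. If $\Phi$ is Huber's function, small differences are penalized quadratically and large ones linearly.

\subsection{The growth of the penalty}

A Lipschitz loss gains at most linearly from following a feature of the data. If the penalty grows faster, the estimator cannot follow a tall feature, however smooth that feature is.

\begin{prop}
\label{prop:1}
Let $p>q$, let $\rho$ be Lipschitz, and let $\Phi\ge0$ satisfy $\Phi(0)=0$ and $\Phi(t)/|t|\to\infty$ as $|t|\to\infty$. Let $f_0(x)=ax_1^q$ with $a>0$. Then, for every sample, every minimizer of \eqref{eq:obj} satisfies
\[
\|\wf-f_0\|_2\ge ca-A,
\]
where $c>0$ depends only on $q$, and $A$ depends on neither $a$ nor the sample.
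\end{prop}

For this $f_0$, the quantity \eqref{eq:LS} is at most $Ca^2h^{2q}+(nh^d)^{-1}$. For large $a$ the squared error therefore exceeds it by a factor of order at least $h^{-2q}$. Thus, when $h\to0$, no multiple of \eqref{eq:LS} bounds the error uniformly in $f_0$. This applies to the Huber, Tukey and quantile P-splines with quadratic penalty.

\section{Theoretical properties}
\label{sec:3}

\subsection{An oracle inequality for a given bandwidth}

The first two assumptions concern the design and the basis, and the last two concern the loss and the penalty. Let
\[
\varphi(t)=\frac{t^2}{1+|t|},
\]
a convex function lying between $\frac12\min(t^2,|t|)$ and $\min(t^2,|t|)$.

\begin{itemize}
\item[A.1] $X_1$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.
\item[A.2] $q>d/2$, $K=K_n\to\infty$ and $K^d\log n/n\to0$.
\item[A.3] $\rho$ is convex and Lipschitz, and $\E\{\rho(\epsilon_1+t)-\rho(\epsilon_1)\mid X_1=x\}\asymp\varphi(t)$, uniformly in $x\in[0,1]^d$ and $t\in\mathbb R$.
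\item[A.4] $\Phi$ is even and convex, and $\varphi(t)\lesssim\Phi(t)\lesssim|t|$ for all $t\in\mathbb R$.
\end{itemize}

Assumption A.4 holds for the absolute value and for Huber's function, and it implies that $\Phi$ is Lipschitz. Under A.3 and A.4 both $\rho$ and $\Phi$ are coercive, so $F_n$ has a minimizer. The expectation in A.3 is finite for every error distribution. By convexity and the Lipschitz property, the condition need only be checked for $t$ near zero.

\begin{example}[Bounded monotone scores]
Let $\epsilon_1$ be independent of $X_1$, and let $\psi=\rho'$ be bounded and nondecreasing. Then A.3 follows from $\E\psi(\epsilon_1+t)=\xi t+o(t)$ with $\xi>0$, which is the Fisher-consistency condition of \citet{KVA}.
\end{example}

\begin{example}[Check loss]
For $\rho(t)=t(\alpha-1\{t<0\})$ with $0<\alpha<1$, A.3 holds if $\Pr(\epsilon_1\le0\mid X_1)=\alpha$ and the conditional density of $\epsilon_1$ lies between two positive constants on a fixed neighbourhood of zero. Then $f_0$ is the conditional $\alpha$-quantile function.
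\end{example}

\begin{example}[Huber loss]
For Huber's loss with tuning constant $k$, A.3 holds if $\E\{\psi(\epsilon_1)\mid X_1\}=0$ and $\Pr(|\epsilon_1|\le k/2\mid X_1)$ is bounded away from zero. Cauchy and slash errors qualify.
\end{example}

\begin{theorem}
\label{thm:1}
Suppose that A.1--A.4 hold. There are constants $c$, $C$ and $n_0$ such that the following is true for all $n\ge n_0$, $f_0\in\mathcal L_2$, $\beta\in\mathbb R^\Lambda$, $\nu>0$ and
\[
K^{-1}\le h\le1,\qquad (nh^d)^{-1/2}\le\delta\le1 .
\]
With probability at least $1-e^{-\nu}-\exp(-cn/K^d)$, every minimizer of \eqref{eq:obj} satisfies
\begin{equation}
\label{eq:main}
\|\wf-f_0\|_2^2\le C\Big[\|f_0-f_\beta\|_2^2+\Pen(\beta)+\min\big\{\lambda^2J_2(\beta),\ \lambda^{2-d/q}J_1(\beta)^2\big\}+\frac{h^{-d}+\nu}{n}\Big].
\end{equation}
If moreover $\delta=(nh^d)^{-1/2}$, or if $\Phi(t)\lesssim t^2$, then with the same probability
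\begin{equation}
\label{eq:oracle}
\|\wf-f_0\|_2^2\le C\Big[\inf_\beta\big\{\|f_0-f_\beta\|_2^2+h^{2q}J_2(\beta)\big\}+\frac{h^{-d}+\nu}{n}\Big].
\end{equation}
\end{theorem}

Inequality \eqref{eq:oracle} is the least-squares bound \eqref{eq:LS}. It holds for Huber's penalty with any threshold in the stated range, and for the penalty $\lambda J_1$ with $\lambda=h^{q-d/2}n^{-1/2}$. The constants do not depend on $f_0$, which may be unbounded and may change with $n$. In particular, the estimator need not be uniformly consistent. By A.2, $\exp(-cn/K^d)$ vanishes faster than any power of $n$. No relation between $p$ and $q$ is required.

An even convex function is either Lipschitz or of superlinear growth. Proposition~\ref{prop:1} and Theorem~\ref{thm:1} therefore give a characterization. Assume A.1--A.3, $p>q$, $K^{-1}\le h\to0$ and $\delta=(nh^d)^{-1/2}$. Let $\Phi$ be even and convex, with $\Phi(0)=0$ and $\Phi\gtrsim\varphi$. Then \eqref{eq:oracle} holds uniformly in $f_0$ if and only if $\Phi$ is Lipschitz.

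The third term of \eqref{eq:main} is harmless in \eqref{eq:oracle}, since $\lambda\le h^q$. It reflects the fact that features much narrower than $\lambda^{1/q}$ are treated as outliers, whatever their height. The next result shows that it cannot be removed.

\begin{prop}
\label{prop:2}
In the setting of Theorem~\ref{thm:1}, suppose that $K\lambda^{1/q}\to\infty$. For all large $n$ there is an array $\beta^\circ$ with $J_1(\beta^\circ)>0$ such that, for all sufficiently large $a$ and $f_0=f_{a\beta^\circ}$,
\[
\|\wf-f_0\|_2^2\gtrsim\lambda^{2-d/q}J_1(a\beta^\circ)^2
\]
with probability at least $1-\exp(-cn/K^d)$.
\end{prop}

This lower bound is quadratic in $a$, whereas the other terms of \eqref{eq:main} at $\beta=a\beta^\circ$ grow at most linearly.

\subsection{A data-driven bandwidth and rates of convergence}

Let $\wf_h$ be the estimator with $\delta=(nh^d)^{-1/2}$, so that $\lambda$ equals $\lambda_h=h^{q-d/2}n^{-1/2}$. On the grid $H=\{2^m/K:m=0,1,\dots\}\cap(0,1]$ we use the rule of \citet{Lepski},
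\[
\widehat h=\max\Big\{h\in H:\ \|\wf_h-\wf_{h'}\|_2^2\le\frac{\kappa}{n(h')^d}\ \text{ for all }h'\in H\text{ with }h'\le h\Big\}.
\]
Define the approximation error
\[
\mathcal B(h)=\inf_\beta\Big[\|f_0-f_\beta\|_2^2+\min\big\{h^{2q}J_2(\beta),\ \lambda_hJ_1(\beta)+\lambda_h^{2-d/q}J_1(\beta)^2\big\}\Big].
\]

\begin{theorem}
\label{thm:2}
Suppose that A.1--A.4 hold. There are constants $\kappa_0\ge1$, $c$, $C$ and $n_0$ such that, for all $\kappa\ge\kappa_0$, $n\ge n_0$, $f_0\in\mathcal L_2$ and $\nu>0$,
\[
\|\wf_{\widehat h}-f_0\|_2^2\le C\kappa\inf_{K^{-1}\le h\le1}\Big\{\mathcal B(h)+\frac{h^{-d}+\nu}{n}\Big\}
\]
with probability at least $1-e^{-\nu}-\exp(-cn/K^d)$.
\end{theorem}

To obtain rates, let $[g]_r$ be the sum of the $\mathcal L_r$-norms of the $q$th order partial derivatives of $g$. For $0<s\le q$, let $\mathcal W(s,R)$ consist of all $f$ such that
\[
\inf_g\big\{\|f-g\|_2+t^q[g]_2\big\}\le Rt^s\qquad\text{for all }0<t\le1 .
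\]
This class contains the ball of the Sobolev space $H^s$ whose radius is a constant multiple of $R$. For $s\le d/2$ it contains unbounded functions. Let $\mathcal V(R)$ be the $\mathcal L_2$-closure of $\{g:[g]_1\le R\}$. For $d=1$, its members are the functions whose $(q-1)$th derivative has total variation at most $R$.

\begin{cor}
\label{cor:1}
Suppose that A.1, A.3 and A.4 hold, that $p>q>d/2$ and $K=\lfloor(n/\log^2n)^{1/d}\rfloor$, and that $\kappa\ge\kappa_0$ is fixed.
\begin{itemize}
\item[(a)] Uniformly over $0<s\le q$, over $R$ with $1\le nR^2\le K^{2s+d}$, and over $f_0\in\mathcal W(s,R)$,
\[
\|\wf_{\widehat h}-f_0\|_2^2=O_P\big(R^{2d/(2s+d)}n^{-2s/(2s+d)}\big).
\]
\item[(b)] If $q\ge d$ and $R$ is fixed, then $\|\wf_{\widehat h}-f_0\|_2^2=O_P(n^{-2q/(2q+d)})$ uniformly over $f_0\in\mathcal V(R)$.
\item[(c)] For every fixed $f_0\in\mathcal L_2$, $\|\wf_{\widehat h}-f_0\|_2\to0$ almost surely.
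\end{itemize}
\end{cor}

Both classes contain H\"older balls. For fixed $R$, the rates in (a) and (b) are therefore minimax even under Gaussian errors \citep{Stone}. Part (a) needs no lower bound on the smoothness, and it allows the effective dimension $(nR^2)^{d/(2s+d)}$ to reach the order $n/\log^2n$.

On the classes in (b), linear smoothers are polynomially slower already for $d=1$ \citep{DJ}. In that dimension, the rate in (b) for a suitably tuned total variation penalty goes back to \citet{MvdG} for least squares. \citet{MPC} obtain it for quantile trend filtering in the Huber-type distance, with a logarithmic factor for the penalized version. Here it is attained in squared error by the same data-driven estimator that satisfies (a) and (c).

\section{Concluding remarks}
\label{sec:4}

Under A.1--A.4, robust P-splines satisfy the standard least-squares oracle inequality for every square-integrable regression function, and linear growth of the penalty is necessary for this.

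The results have several limits. The benchmark \eqref{eq:LS} is an upper bound on the least-squares error, and it does not capture the faster rates that are possible when the smoothness exceeds $q$. Our constants are not explicit, and $\kappa_0$ depends on those in A.1 and A.3. Letting $\kappa$ diverge slowly avoids this dependence at the cost of the factor $\kappa$. We do not treat redescending losses, auxiliary scale estimates, orders $q\le d/2$, or bases with one coefficient per observation as in trend filtering. We report no numerical experiments.

Finally, an estimator that satisfies \eqref{eq:oracle} must reproduce tall features that are much wider than $h$. It will therefore also follow a long run of equally shifted responses, because the data cannot distinguish the two. When such runs are known to be spurious, further information must be built into the estimator.

\section*{Appendix: Proofs of the theoretical results}

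Except in Proposition~\ref{prop:1}, $n$ is assumed to be large. For arrays, $|b|_r$ is the $\ell_r$-norm and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. For a box $Q\subset\Lambda$ with $\#Q$ points, $|b|_{r,Q}$ is the norm of the restriction to $Q$. In $|\Delta_j^qb|_{1,Q}$ we count only differences whose points all lie in $Q$. Let $\Pi_Q$ be the orthogonal projection onto the arrays on $Q$ that are polynomials of degree less than $q$ in each coordinate.

Halving $\{1,\dots,K+p-1\}$ repeatedly, as evenly as possible, and taking products gives nested partitions $\Q_0,\dots,\Q_{\bar m}$ of $\Lambda$. The boxes of $\Q_m$ have sides of order $K2^{-m}$, the boxes of $\Q_{\bar m}$ are single points, and $2^{\bar m}\asymp K$. Let $\Pi_m$ act as $\Pi_Q$ on each $Q\in\Q_m$. The ranges of the $\Pi_m$ increase with $m$, and $\Pi_{\bar m}$ is the identity.

We use without comment that $\varphi(t)\ge|t|-1$ and $\varphi(s+t)\le2\varphi(s)+2\varphi(t)$. Put
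\[
\delta_0=(nh^d)^{-1/2},\qquad P_j=(hK)^q\Delta_j^q,\qquad \varphi_\delta(t)=\delta^2\varphi(t/\delta)=\frac{\delta t^2}{\delta+|t|}.
\]
Since $\delta_0\le\delta\le1$,
\begin{equation}
\label{eq:phi}
\varphi(\delta t)\le\varphi_\delta(t),\qquad \delta_0|t|\le2\varphi_\delta(t)+\delta_0^2 .
\end{equation}
We measure the size of an array by
\[
\En(b)=K^{-d}\sum_k\Big\{\varphi(b_k)+\sum_j\varphi_\delta\big((P_jb)_k\big)\Big\}.
\]
Lemma~\ref{lem:1} collects deterministic facts. Lemmas~\ref{lem:2} and~\ref{lem:3} bound $\En$ at the estimation error, and Lemmas~\ref{lem:4} and~\ref{lem:5} give the local stability estimate.

\begin{lemma}
\label{lem:1}
\begin{itemize}
\item[(a)] If $b$ is defined on $N>q$ consecutive integers and $0\le i<q$, then $N^i|\Delta^ib|_1\lesssim|b|_1+N^q|\Delta^qb|_1$.
\item[(b)] If $Q\in\Q_m$ and $L=K2^{-m}$, then $|\Pi_Qb|_\infty\lesssim L^{-d}|b|_{1,Q}$ and
\[
|b-\Pi_Qb|_{1,Q}\lesssim\min\Big\{|b|_{1,Q},\ L^q\sum_j|\Delta_j^qb|_{1,Q}\Big\}.
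\]
\item[(c)] If in addition $q>d/2$, then $|b|_{2,Q}\lesssim L^{-d/2}\big(|b|_{1,Q}+L^q\sum_j|\Delta_j^qb|_{1,Q}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $N>q$ consecutive integers and a polynomial $\pi$ of degree less than $q$. The supremum of $|\pi|$ over their convex hull is at most $CN^{-1}|\pi|_1$. For large $N$ this follows from Markov's inequality for the derivative of a polynomial, and for bounded $N$ from equivalence of norms. Hence $N^i|\Delta^i\pi|_1\lesssim|\pi|_1$, and the entries of the orthogonal projection onto such polynomials are $O(1/N)$.

Let $\pi$ interpolate $b$ at the first $q$ points. Repeated summation gives $|\Delta^i(b-\pi)|_1\le N^{q-i}|\Delta^qb|_1$ for $0\le i<q$. This proves (a). It also proves (b) for $d=1$, since $b-\Pi_Qb=(I-\Pi_Q)(b-\pi)$ and $\Pi_Q$ is bounded on $\ell_1$. If there are at most $q$ points, $\Pi_Q$ is the identity and (b) is trivial.

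For $d>1$, $\Pi_Q$ is the product of univariate projections $\Pi^{(j)}$, and
\[
I-\Pi_Q=\sum_j\Pi^{(1)}\cdots\Pi^{(j-1)}(I-\Pi^{(j)}).
\]
This gives (b).

By (b), $|\Pi_la|_{2,Q}\lesssim(K2^{-l})^{-d/2}|a|_{1,Q}$ for every array $a$ and every $l\ge m$. Apply this to each term of $b=\Pi_mb+\sum_{l>m}\Pi_l(b-\Pi_{l-1}b)$. Using (b) again,
\[
|b|_{2,Q}\lesssim L^{-d/2}|b|_{1,Q}+\sum_{l>m}(K2^{-l})^{q-d/2}\sum_j|\Delta_j^qb|_{1,Q}.
\]
Summing the geometric series proves (c).
\end{proof}

The next proof uses multiscale piecewise polynomial approximation, as in \citet{BS}. A logarithmic factor is avoided by thresholds that increase with the level, as in \citet{DeJ}.

\begin{lemma}
\label{lem:2}
Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the data. For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for large $n$ and all $t>0$,
\[
\E\sup_{\En(b)\le t}\Big|\frac1n\sum_{i=1}^n\sigma_if_b(X_i)\Big|\le\eta t+C_\eta\delta_0^2 .
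\]
\end{lemma}

\begin{proof}
Put $z_k=K^dn^{-1}\sum_i\sigma_iB_k(X_i)$, so that the average equals $K^{-d}\langle z,b\rangle$. Let $s_m^2=2^{md}/n$. By A.2, $s_m^2\log n\to0$ uniformly in $m\le\bar m$.

For $Q\in\Q_m$, take an orthonormal basis of the range of $\Pi_Q$. It has at most $q^d$ elements $e$, and $|e|_\infty\lesssim(\#Q)^{-1/2}$ by Lemma~\ref{lem:1}(b). Hence
\[
|\Pi_Qz|_\infty\lesssim\sum_e(\#Q)^{-1/2}|\langle z,e\rangle| .
\]
By A.1 and \eqref{eq:stab}, each $(\#Q)^{-1/2}\langle z,e\rangle$ is a sum of independent centred terms that are bounded by $Cs_m^2$ and have total variance at most $Cs_m^2$.

Choose $m_0\le\bar m$ with $2^{-m_0}\asymp h$, so that $s_m\asymp\delta_02^{(m-m_0)d/2}$. For $m>m_0$, let $W_{m,k}$ be the maximum modulus of $\Pi_mz$ on the box of $\Q_{m-1}$ that contains $k$. Let $W_{m_0,k}=|(\Pi_{m_0}z)_k|$. Bernstein's inequality gives, for each $r\ge1$,
\begin{equation}
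\label{eq:W}
\E W_{m,k}^r\le C_rs_m^r,\qquad \E\max_kW_{m,k}\lesssim s_m(\log n)^{1/2}.
\end{equation}

Now write $\langle z,b\rangle=\langle\Pi_{m_0}z,b\rangle+\sum_{m>m_0}\langle\Pi_mz,b-\Pi_{m-1}b\rangle$. Fix $\alpha\in(d/2,q)$ and put $\tau_m=\eta\delta_02^{(m-m_0)\alpha}$. On the boxes of $\Q_{m-1}$ where $W_{m,k}\le\tau_m$, use the second bound in the minimum of Lemma~\ref{lem:1}(b). On the other boxes, use the first. Since $\sum_{m>m_0}\tau_m2^{-(m-m_0)q}\lesssim\eta\delta_0$, we obtain
\begin{equation}
\label{eq:dual}
|\langle z,b\rangle|\lesssim\eta\delta_0\sum_j|P_jb|_1+\sum_kU_k|b_k|,\qquad
U_k=W_{m_0,k}+\sum_{m>m_0}W_{m,k}1\{W_{m,k}>\tau_m\}.
\end{equation}
By \eqref{eq:W}, the root mean square of the $m$th summand of $U_k$ is at most $C_rs_m(s_m/\tau_m)^r$ for every $r\ge1$. Taking $r$ with $r(\alpha-d/2)>d/2$ gives $\E U_k^2\le C_\eta\delta_0^2$. Moreover, $\E\max_kU_k\lesssim(K^d\log n/n)^{1/2}\to0$.

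Treating $|b_k|\le1$ and $|b_k|>1$ separately shows that
\[
U_k|b_k|\le2\big(\eta+\max_lU_l\big)\varphi(b_k)+U_k^2/\eta .
\]
With \eqref{eq:phi} and \eqref{eq:dual}, the expected supremum is therefore at most $C\{\eta+o(1)\}t+C_\eta\delta_0^2$. Replacing $\eta$ by a small multiple of itself completes the proof.
\end{proof}

From now on, fix a deterministic array $\beta^\star$ and put
\[
r=f_0-f_{\beta^\star},\qquad \ell_b(x,\epsilon)=\rho\{\epsilon+r(x)-f_b(x)\}-\rho\{\epsilon+r(x)\}.
\]
Then $|\ell_b|\lesssim|f_b|$, and A.3 gives
\begin{equation}
\label{eq:curv}
\E\{\ell_b(X_1,\epsilon_1)\mid X_1=x\}\ge c\,\varphi(f_b(x))-C\varphi(r(x)).
\end{equation}

\begin{lemma}
\label{lem:3}
With probability at least $1-e^{-\nu}-\exp(-cn/K^d)$, every minimizer satisfies
\[
\En(\wb-\beta^\star)\lesssim\|r\|_2^2+\Pen(\beta^\star)+\delta_0^2+\nu/n .
\]
\end{lemma}

\begin{proof}
Let $t$ be $C_1$ times the right-hand side, with $C_1$ to be chosen, and put
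\[
Z=\sup_{\En(b)\le t}\Big|\frac1n\sum_i\ell_b(X_i,\epsilon_i)-\E\ell_b\Big| .
\]
By \eqref{eq:stab} and Jensen's inequality, $\int\varphi(f_b)\gtrsim K^{-d}\sum_k\varphi(b_k)$. By A.4,
\[
\Pen(\beta^\star+b)\ge cK^{-d}\sum_{j,k}\varphi_\delta\big((P_jb)_k\big)-C\Pen(\beta^\star).
\]
Together with \eqref{eq:curv} and A.1, these bounds show that, whenever $\En(b)=t$,
\begin{equation}
\label{eq:gap}
F_n(\beta^\star+b)-F_n(\beta^\star)\ge c_1t-C\{\|r\|_2^2+\Pen(\beta^\star)\}-Z .
\end{equation}

Each $\ell_b(X_i,\epsilon_i)$ is a Lipschitz function of $f_b(X_i)$ that vanishes at zero. By symmetrization and contraction \citep[Theorem~4.12]{LT}, $\E Z$ is at most a constant times the expectation in Lemma~\ref{lem:2}. Choosing $\eta$ small and then $C_1$ large gives $\E Z\le c_1t/8$.

If $\En(b)\le t$, then $|b|_\infty\le A:=1+K^dt$ and
\[
\|f_b\|_2^2\lesssim K^{-d}\sum_k\varphi(b_k)(1+|b_k|)\lesssim At .
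\]
So the functions $\ell_b$ are bounded by $CA$ and have variances at most $CAt$. For such a class, Talagrand's inequality in the form of \citet{Bou} gives, with probability at least $1-e^{-y}$,
\[
Z\le2\E Z+C(Aty/n)^{1/2}+CAy/n .
\]
Take $y=c_2nt/A$ with $c_2$ small, so that this bound is at most $c_1t/2$. For large $C_1$ we have $y\ge\min\{\nu,\,c_2n/(2K^d)\}$, and \eqref{eq:gap} is positive on this event.

If a minimizer had $\En(\wb-\beta^\star)>t$, the segment from $\beta^\star$ to $\wb$ would contain a point $\beta^\star+b$ with $\En(b)=t$. Convexity would give $F_n(\beta^\star+b)\le F_n(\beta^\star)$, a contradiction.
\end{proof}

Put $r_k=K^d\int_{I_k}|r|$ if $k$ indexes a cell, and $r_k=0$ otherwise.

\begin{lemma}
\label{lem:4}
With probability at least $1-\exp(-cn/K^d)$, every cell $I_k$ contains at most $CnK^{-d}$ design points and satisfies, for all $b$,
\[
G_k(b):=\frac{K^d}n\sum_{X_i\in I_k}\ell_b(X_i,\epsilon_i)\ge c\,\bar b_k-C(1+r_k).
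\]
\end{lemma}

\begin{proof}
By A.2, a union bound over the cells changes only the constant $c$ in the probability, so we fix $k$. The bound on the number of points follows from Chernoff's inequality. On that event, $G_k$ is a convex function of the $p^d$ active coefficients, it vanishes at zero, and its Lipschitz constant is bounded.

By \eqref{eq:curv}, \eqref{eq:stab} and A.1, $\E G_k(b)\ge c_3\bar b_k-C(1+r_k)$. Put $a=C_2(1+r_k)$, with $C_2$ so large that $\E G_k(b)\ge c_3a/2$ on the sphere $\{\bar b_k=a\}$. At a point of this sphere, $G_k(b)$ is a sum of independent terms bounded by $CaK^d/n$, with total variance at most $Ca^2K^d/n$. Bernstein's inequality gives
\[
\Pr\{G_k(b)<c_3a/4\}\le\exp(-cn/K^d).
\]
Apply this on a net of the sphere whose mesh is a small multiple of $a$. The size of the net is bounded independently of $a$, and the Lipschitz property gives $G_k\ge c_3a/8$ on the whole sphere. By convexity, $G_k(b)\ge c_3\bar b_k/8$ when $\bar b_k\ge a$. When $\bar b_k<a$, we have $G_k(b)\ge-Ca\ge\bar b_k-(C+1)a$.
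\end{proof}

Define
\[
T_j=\delta P_j=\lambda K^q\Delta_j^q,\qquad L=\max(1,K\lambda^{1/q}),
\]
so that $L\le K$ and $\lambda K^q\le L^q$. For a minimizer $\wb$, write $b=\wb-\beta^\star$ and
\[
u_k=|b_k|+\sum_j|(T_jb)_k|,\qquad w_k=r_k+\sum_j|(T_j\beta^\star)_k| .
\]

\begin{lemma}
\label{lem:5}
There is a constant $\gamma\in(0,1]$ such that, on the event of Lemma~\ref{lem:4}, every minimizer and every $k^0\in\Lambda$ satisfy
\[
\sum_k\theta_ku_k\lesssim\sum_k\theta_k(1+w_k),\qquad\text{where }\ \theta_k=\prod_{j=1}^d\operatorname{sech}\{\gamma(k_j-k_j^0)/L\}.
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\gamma\in(0,1]$. Every derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$. Hence $\theta$ varies by a bounded factor over distances of order $L$, and
\begin{equation}
\label{eq:theta}
|(\Delta_j^i\theta)_k|\lesssim\gamma L^{-i}\theta_k,\qquad(i=1,\dots,q).
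\end{equation}

Since $\wb$ is a minimizer, there are subgradients $\psi_i$ of $\rho$ at $Y_i-\wf(X_i)$ and $g_{jk}$ of $\Phi$ at $(P_j\wb)_k/\delta$ such that
\begin{equation}
\label{eq:foc}
-\frac{K^d}n\sum_i\psi_if_v(X_i)+\sum_{j,k}g_{jk}(T_jv)_k=0\qquad\text{for all }v\in\mathbb R^\Lambda .
\end{equation}
The $\psi_i$ and $g_{jk}$ are bounded because $\rho$ and $\Phi$ are Lipschitz. We take $v_k=\theta_kb_k$.

\emph{The loss.} For $X_i\in I_k$, \eqref{eq:theta} gives $|f_v(X_i)-\theta_kf_b(X_i)|\lesssim\gamma\theta_k\bar b_k$. Convexity of $\rho$ gives $-\psi_if_b(X_i)\ge\ell_b(X_i,\epsilon_i)$. By Lemma~\ref{lem:4}, the first term of \eqref{eq:foc} is therefore at least
\[
\sum_{\text{cells }I_k}\theta_k\{(c-C\gamma)\bar b_k-C(1+r_k)\}.
\]
Every coefficient is active on some cell. For small $\gamma$, this sum is thus at least
\begin{equation}
\label{eq:a}
c\sum_k\theta_k|b_k|-C\sum_k\theta_k(1+r_k).
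\end{equation}

\emph{The penalty.} Convexity of $\Phi$, A.4 and $\delta\le1$ give
\begin{equation}
\label{eq:b}
g_{jk}(T_jb)_k\ge\delta^2\Phi\Big(\frac{(P_j\wb)_k}\delta\Big)-\delta^2\Phi\Big(\frac{(P_j\beta^\star)_k}\delta\Big)\ge c|(T_jb)_k|-C\{1+|(T_j\beta^\star)_k|\}.
\end{equation}
It remains to compare $T_jv$ with $\theta\,T_jb$. The Leibniz rule for differences and \eqref{eq:theta} give
\[
|(T_jv)_k-\theta_k(T_jb)_k|\lesssim\gamma\theta_k\Big\{|(T_jb)_k|+\frac{\lambda K^q}{L^q}\sum_{i<q}L^i|(\Delta_j^ib)_k|\Big\}.
\]
Cover each line of $\Lambda$ in direction $j$ by segments with bounded overlap and length of order $L$, so that any $q+1$ consecutive points lie in one segment. Apply Lemma~\ref{lem:1}(a) on each segment, on which $\theta$ varies by a bounded factor. Since $\lambda K^q\le L^q$, we get
\begin{equation}
\label{eq:c}
\sum_{j,k}|(T_jv)_k-\theta_k(T_jb)_k|\lesssim\gamma\sum_k\theta_ku_k .
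\end{equation}

Inserting \eqref{eq:a}--\eqref{eq:c} into \eqref{eq:foc}, and using that the $g_{jk}$ are bounded, yields
\[
(c-C\gamma)\sum_k\theta_ku_k\le C\sum_k\theta_k(1+w_k).
\]
The lemma follows on taking $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\beta^\star=\beta$ and work on the events of Lemmas~\ref{lem:3} and~\ref{lem:4}. Let $\Q$ be one of the partitions $\Q_m$ whose boxes have sides of order $L$. For $Q\in\Q$, let $u_Q$ and $w_Q$ be the averages of $u_k$ and $w_k$ over $Q$. Then
\begin{equation}
\label{eq:emb}
|b|_{2,Q}^2\lesssim L^du_Q^2 .
\end{equation}
If $L>1$, this is Lemma~\ref{lem:1}(c), because $L^q=\lambda K^q$. If $L=1$, it holds because $\#Q$ is bounded.

Lemma~\ref{lem:5} with $k^0\in Q$ gives
\begin{equation}
\label{eq:local}
u_Q\le C_3+C\sum_{Q'\in\Q}\omega_{QQ'}w_{Q'},\qquad \omega_{QQ'}=\exp\{-\gamma\operatorname{dist}(Q,Q')/L\}.
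\end{equation}
The symmetric matrix $(\omega_{QQ'})$ has bounded row sums, so its operator norm is bounded.

We split the boxes into two groups. If $u_Q\le2C_3$, then $u_Q^2\lesssim\varphi(u_Q)$. Jensen's inequality and the first part of \eqref{eq:phi} give
\[
\sum_{Q:\,u_Q\le2C_3}L^du_Q^2\lesssim\sum_k\varphi(u_k)\lesssim K^d\En(b).
\]
If $u_Q>2C_3$, the constant $C_3$ in \eqref{eq:local} can be absorbed into the left-hand side. Hence
\[
\sum_{Q:\,u_Q>2C_3}u_Q^2\lesssim\sum_Qw_Q^2 .
\]
With \eqref{eq:stab} and \eqref{eq:emb}, we conclude that
\begin{equation}
\label{eq:transfer}
\|\wf-f_\beta\|_2^2\lesssim\En(b)+(L/K)^d\sum_Qw_Q^2 .
\end{equation}

By the Schwarz inequality, the $r_k$ contribute at most $C\|r\|_2^2$ to the last term, and the $T_j\beta$ contribute at most $C\lambda^2J_2(\beta)$. Alternatively, bounding a sum of squares by the square of the sum, the $T_j\beta$ contribute at most
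\[
C(L/K)^d\big\{L^{-d}K^d\lambda J_1(\beta)\big\}^2\le C\lambda^{2-d/q}J_1(\beta)^2 .
\]
Lemma~\ref{lem:3} and the triangle inequality now give \eqref{eq:main}.

For \eqref{eq:oracle}, take a $\beta$ that attains the infimum and note that $\lambda^2\le h^{2q}$. If $\Phi(t)\lesssim t^2$, then $\Pen(\beta)\lesssim h^{2q}J_2(\beta)$. In every case A.4 gives
\begin{equation}
\label{eq:pen}
\Pen(\beta)\lesssim\lambda J_1(\beta)\lesssim\delta^2+h^{2q}J_2(\beta),
\end{equation}
which suffices when $\delta=\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $\Psi(h)=\mathcal B(h)+(h^{-d}+\nu)/n$. Apply \eqref{eq:main} and \eqref{eq:pen} to each $h\in H$, with $\nu+h^{-d}$ in place of $\nu$ and with a $\beta$ attaining $\mathcal B(h)$. We have $\sum_{h\in H}\exp(-h^{-d})\le1$ and $\#H\lesssim\log n$. Thus, with the stated probability,
\[
\|\wf_h-f_0\|_2^2\le C_4\Psi(h)\qquad\text{for all }h\in H .
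\]

The function $\mathcal B$ is nondecreasing because $q>d/2$. Let $h_*$ be the largest $h\in H$ with $\mathcal B(h)+\nu/n\le(nh^d)^{-1}$, and let $h_*=1/K$ if there is no such $h$. In the first case,
\[
\|\wf_{h_*}-\wf_{h'}\|_2^2\le\frac{8C_4}{n(h')^d}\qquad\text{for all }h'\in H\text{ with }h'\le h_* .
\]
So $\widehat h\ge h_*$ in both cases, provided that $\kappa\ge\kappa_0=\max(1,8C_4)$. The definition of $\widehat h$ then gives $\|\wf_{\widehat h}-f_0\|_2^2\lesssim\kappa\Psi(h_*)$.

It remains to show that $\Psi(h_*)\lesssim\Psi(h)$ for all $h\in[1/K,1]$. In the first case $\Psi(h_*)\le2/(nh_*^d)$, while $\Psi(h)\ge1/\{n(2h_*)^d\}$. The last inequality is clear if $h<2h_*$, and otherwise it follows from monotonicity of $\mathcal B$ and maximality of $h_*$. In the second case $\Psi(h_*)\le2\{\mathcal B(1/K)+\nu/n\}\le2\Psi(h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
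We first recall a standard approximation bound: for $r\in\{1,2\}$ and $[g]_r<\infty$, there is an array $\beta$ with
\begin{equation}
\label{eq:qi}
\|g-f_\beta\|_2\lesssim K^{-q+d/r-d/2}[g]_r,\qquad J_r(\beta)\lesssim[g]_r^r .
\end{equation}
To construct it, choose for each $k$ a cell on which $B_k$ is active. Project $g$ in $\mathcal L_2$ of that cell onto the span of the active B-splines, and let $\beta_k$ be the coefficient of $B_k$. This rule is local and stable in $\mathcal L_2$. Since $p>q$, it reproduces polynomials of total degree less than $q$, and $\Delta_j^q$ annihilates their coefficients.

On each cube $D$ with side of order $1/K$, the Bramble--Hilbert lemma and Sobolev's inequality \citep{BrS} give such a polynomial $\pi$ with
\[
\|g-\pi\|_{\mathcal L_2(D)}\lesssim K^{-q+d/r-d/2}[g]_{r,D},
\]
where $[g]_{r,D}$ is the seminorm on $D$. Subtracting $\pi$ locally and summing over cubes with bounded overlap gives \eqref{eq:qi}.

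For (a), \eqref{eq:qi} with $r=2$ gives $\mathcal B(h)\lesssim R^2h^{2s}$ for $1/K\le h\le1$. Take $h=(nR^2)^{-1/(2s+d)}$ in Theorem~\ref{thm:2}.

For (b), take $h=n^{-1/(2q+d)}$, so that $\lambda_h=(nh^d)^{-1}=n^{-2q/(2q+d)}$. Since $q\ge d$, we have $\lambda_h^{2-d/q}\le\lambda_h$ and $K^{d-2q}\le K^{-d}\lesssim\lambda_h$. Then \eqref{eq:qi} with $r=1$ gives $\mathcal B(h)\lesssim(R+R^2)\lambda_h$.

For (c), smooth functions are dense in $\mathcal L_2$, so $\mathcal B(h)\to0$ for the same choice of $h$. Take $\nu=2\log n$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $\widetilde\beta$ be the projection of $\wb$ onto the common null space of the $\Delta_j^q$, and put $M=\max_j|\Delta_j^q\wb|_\infty$. Equivalence of norms gives $|\wb-\widetilde\beta|_\infty\le A_1M$, where $A_1$ depends only on $K$, $p$, $q$ and $d$. Since $F_n(\wb)\le F_n(\widetilde\beta)$, $\Pen(\widetilde\beta)=0$ and $\rho$ is Lipschitz, we have $\Pen(\wb)\le CA_1M$. The superlinear growth of $\Phi$ now bounds $M$, and hence $\|\wf-f_{\widetilde\beta}\|_2$, by a constant that does not depend on the data.

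Since $p>q$, the spline $f_{\widetilde\beta}$ is a polynomial of degree less than $q$ in $x_1$. The $\mathcal L_2$-distance from $ax_1^q$ to such functions is $ca$, with $c>0$ depending only on $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Apply \eqref{eq:emb} and \eqref{eq:local} with $\beta^\star=0$. On the event of Lemma~\ref{lem:4},
\[
\|\wf\|_2^2\lesssim1+(L/K)^d\Big(\sum_Qw_Q\Big)^2\lesssim1+\lambda^{-d/q}\Big(\int|f_0|\Big)^2 .
\]
Let $\chi\ne0$ be a fixed smooth function with compact support in $(0,1)^d$. For a constant $\varepsilon\in(0,1)$, put $\zeta=\varepsilon\lambda^{1/q}$ and $\beta_k^\circ=\chi\{k/(K\zeta)\}$. Since $K\zeta\to\infty$, the function $f_0=f_{a\beta^\circ}$ satisfies
\[
\int|f_0|\lesssim a\zeta^d,\qquad\|f_0\|_2^2\asymp a^2\zeta^d,\qquad J_1(a\beta^\circ)\asymp a\zeta^{d-q}.
\]
Hence $\|\wf\|_2^2\lesssim1+\varepsilon^d\|f_0\|_2^2$. Fix $\varepsilon$ small. For all large $a$ we then have $\|\wf\|_2\le\|f_0\|_2/2$, and so
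\[
\|\wf-f_0\|_2^2\gtrsim a^2\zeta^d\asymp\lambda^{2-d/q}J_1(a\beta^\circ)^2 .\qedhere
\]
\end{proof}

\end{document}
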